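# Exact compressive sensing with un-trained neural networks: Gradient descent recovers every pixel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting an un-trained convolutional network to a few linear measurements gives accurate images, even without early stopping. The existing explanation linearizes the network. It bounds only the total error, and it describes an estimator that erases small details. This paper proves that a wide, suitably initialized generator with channel normalization recovers every individual pixel. Suppose an $n$-pixel image of variation $S\ge1$ is observed through $m$ random measurements with noise $\xi$. Gradient descent, run to convergence with no regularizer, has error at most $\mathrm{polylog}(n)\,(S/m+\|\xi\|_2/\sqrt m)$ at each pixel. The rate $S/m$ is optimal. In particular, rounding the output returns a digital image exactly from $S\,\mathrm{polylog}(n)$ measurements. The result holds at every fixed depth.

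## 1 Introduction

A convolutional network can serve as an image prior without any training data [UVL18; HH19]. One fits its weights to the measurements of a single image and reads off its output. In compressive sensing this often outperforms wavelet and total variation methods [Hec19; ZH21], and the optimization can be run until it converges.

Heckel and Soltanolkotabi [HS20a] asked why no regularization is needed, and whether a number of measurements proportional to the complexity of the image suffices. They gave an answer for smooth signals and a two-layer network that stays close to its linearization.

Images, however, contain edges and small features, and these often matter most. A reconstruction with small mean squared error can still remove a lesion or invent one [Bha+21]. Classical compressive sensing excludes this through exact recovery theorems. Our goal is a guarantee of this kind for un-trained networks.

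### 1.1 Compressive sensing with un-trained neural networks

Let $x^*\in\mathbb R^n$ be an $N\times N$ image. We observe $y=Ax^*+\xi$, where $A\in\mathbb R^{m\times n}$ is random, and the image and the noise $\xi$ are fixed. We call $A$ *Gaussian* if its entries are iid $\mathcal N(0,1/m)$, and *Rademacher* if they are iid uniform on $\{\pm1/\sqrt m\}$. Given a generator $G$, we run gradient descent with constant step size $\eta$ on

$$\mathcal L(\theta)=\tfrac12\|AG(\theta)-y\|_2^2, \tag{1}$$

and write $G_\infty$ for the limiting output.

The analysis of [HS20a] identifies $G_\infty$, up to a small error, with $\Pi x^*$. Here $\Pi=\Sigma A^T(A\Sigma A^T)^{-1}A$ and $\Sigma$ is a fixed kernel matrix. The trace of $\Pi$ is $m$. On average over its position, a single bright pixel is therefore reconstructed with only a fraction $m/n$ of its brightness. Recovering details requires a different mechanism.

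### 1.2 Contributions

We show that channel normalization provides such a mechanism. It is part of the deep decoder [HH19], but is omitted from the model analyzed in [HS20a]. If the convolution kernel has half-width $w$, we define the *variation* of an image as

$$\|x\|_w=\|\partial_1x\|_1+\|\partial_2x\|_1+\tfrac1w\|x\|_1, \tag{2}$$

where $\partial_1,\partial_2$ are forward differences. Let $S=\|x^*\|_w$.

- **Every pixel is recovered.** Up to logarithms, gradient descent attains $\|G_\infty-x^*\|_\infty\lesssim (S+1)/m+\|\xi\|_2/\sqrt m$, although it fits the noisy measurements perfectly. Integer-valued images are thus recovered exactly after rounding. This covers sparse images and piecewise constant images with edges of arbitrary shape.

- **The result holds at every fixed depth.** We prove it for the two-layer generator, and for deep generators with a normalization in each layer.

- **The rate is optimal and requires a new argument.** No method improves on $S/m$. Linear methods cannot improve on $S/\sqrt m$. Neither can an analysis that uses only that the output fits the data and has variation $O(S)$.

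Section 2 defines the generators, and Section 3 treats generators with fixed channels. Section 4 states the main results and Section 5 the lower bounds. Related literature and a proof sketch follow. Complete proofs are in the appendix.

**Notation.** Pixels are indexed by $t\in\mathbb Z_N^2$, and $|t|$ is the periodic sup-distance to the origin. We write $e_t$ for the indicator of a pixel, $T_s$ for translation by $s$, $\bar x$ for the mean of $x$, and $x_+=\mathrm{ReLU}(x)$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. They are numerical unless stated otherwise.

## 2 Convolutional generators

Let $u(a)=(1-|a|/w)_+$ be the triangular kernel of integer half-width $w$, and let

$$(U\mathbf c)(t)=\frac1w\sum_s u(t_1-s_1)\,u(t_2-s_2)\,\mathbf c(s).$$

The rows of $U$ have Euclidean norm between $2/3$ and $1$. Define the normalization $\mathrm{cn}_0(x)=(x-\bar x\mathbf 1)/\|x-\bar x\mathbf 1\|_2$, with value $0$ on constant images. The two-layer generator is

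$$G(W,v,\gamma)=\sum_{j=1}^k v_j\gamma_j\,\phi_j(W),\qquad \phi_j=\mathrm{cn}_0\big(\mathrm{ReLU}(U\mathbf c_j+b_j\mathbf 1)\big)\ \ (j<k),\qquad \phi_k=\frac{\mathbf 1}{\sqrt n}. \tag{3}$$

The inner weights are $W=(\mathbf c_j,b_j)_{j<k}$, the $\gamma_j$ are the gains of the normalization, and the $v_j$ are the output weights. The constant channel replaces the shifts of the normalization. This is the generator of [HS20a] with biases and channel normalization added.

We initialize $W$ with iid $\mathcal N(0,\omega^2)$ entries, independently of $A$, and set $v_j=\pm1/\sqrt k$ and $\gamma_j=0$. All parameters are trained.

The deep generator has $d\ge2$ ReLU layers. The first $d-1$ have $k'$ channels and the last has $k-1$. Its pre-activations are

$$\mathbf F_1=U\mathbf C_1+\mathbf 1b_1^T,\qquad \mathbf F_{i+1}=\tfrac1{\sqrt{k'}}\,U_{i+1}\,\mathrm{cn}(\mathrm{ReLU}(\mathbf F_i))\,\mathbf C_{i+1}+\mathbf 1b_{i+1}^T. \tag{4}$$

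Here $\mathrm{cn}(x)=(x-\bar x\mathbf 1)/\sqrt{\mathrm{var}(x)+\varepsilon\omega^2}$ acts on columns, $\mathrm{var}$ is the variance over pixels, and $\varepsilon>0$ is fixed. The operators $U_2,\dots,U_{d-1}$ are convolutions with arbitrary probability vectors supported in $\{|t|<w\}$, for example triangular kernels of decreasing width. As in [HH19], the last layer has $U_d=I$.

The output is again given by (3), with $U\mathbf c_j+b_j\mathbf 1$ replaced by the $j$-th column of $\mathbf F_d$, and the initialization is unchanged. At every depth, the channels depend on $W$ only through $W/\omega$.

## 3 Signal recovery with fixed channels

First suppose that $\Phi=[\phi_1,\dots,\phi_k]$ is fixed and only $v,\gamma$ are trained. Gradient flow reads $\dot v_j=\gamma_jg_j$ and $\dot\gamma_j=v_jg_j$, with $g=\Phi^TA^T(y-AG)$. The products $a_j=v_j\gamma_j$ therefore have the form $\sinh((\Phi^TA^T\lambda)_j)/(2k)$ for some $\lambda$. As in [Woo+20], an interpolating limit solves

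$$\hat a=\arg\min\{Q(a):A\Phi a=y\},\qquad Q(a)=\sum_jq(a_j),\quad q(a)=\int_0^a\mathrm{arsinh}(2ks)\,ds. \tag{5}$$

The channels define the norm $\|x\|_\Phi=\min\{\|a\|_1:\Phi a=x\}$.

**Theorem 1.** *Let $\Phi$ have rank $n$ and columns of norm one or zero. Put*

$$K=\max_t\|e_t\|_\Phi,\qquad V=1+\|x^*\|_\Phi+K\sqrt m\,\|\xi\|_2 .$$

*Let $L\ge\log(nkV)$ and $CL\le m\le n/C$. If $A$ is Gaussian, then with probability at least $1-e^{-L}$ the estimate $\hat x=\Phi\hat a$ obeys*

$$|\langle\psi,\hat x-x^*\rangle|\le CKL^{7/2}\,\frac Vm\,\|\psi\|_\Phi\quad\text{for all }\psi\in\mathbb R^n, \tag{6}$$

$$\|\hat x-x^*\|_2\le C\sqrt K\,L^{9/4}\,\frac V{\sqrt m}. \tag{7}$$

*If $A$ is Rademacher, then (6) holds with the same probability for all pixels $\psi=e_t$.*

The theorem places no incoherence condition on the channels, which may be nearly parallel. The bound on the correlation of the error with any one channel is smaller than the bound on its norm by a factor of about $\sqrt m$.

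## 4 Main results for compressive sensing with convolutional generators

**Theorem 2.** *Consider the two-layer generator with $1\le w\le N/8$ and $k\ge n^{C}$. For an arbitrary image $x^*$ and noise $\xi$, put*

$$S=\|x^*\|_w,\qquad T=k+S+\|\xi\|_2,\qquad L=\log T,\qquad \mathcal R=\frac{S+1}{m}+\frac{\|\xi\|_2}{\sqrt m}.$$

*Let $A$ be Gaussian or Rademacher with $CL\le m\le n/C$, and let $\omega\ge T^{C}$ and $0<\eta\le T^{-C}$. With probability at least $1-C/n$, gradient descent on (1) converges at a geometric rate to zero loss, and*

$$\|G_\infty-x^*\|_\infty\le CL^{6}\,\mathcal R. \tag{8}$$

*If $A$ is Gaussian, then also*

$$|\langle\psi,G_\infty-x^*\rangle|\le CL^{8}\,\mathcal R\,\|\psi\|_w\ \ \text{for all }\psi,\qquad \|G_\infty-x^*\|_2\le CL^{5}\sqrt m\,\mathcal R. \tag{9}$$

If the width, the image and the noise are polynomially bounded, then $L\asymp\log n$. Making the right side of (8) smaller than $1/2$ gives exact recovery.

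**Corollary 1.** *In the setting of Theorem 2, suppose that $x^*$ has integer pixel values, $m\ge CL^6(S+1)$, and $\|\xi\|_2\le c\sqrt m/L^6$. With probability at least $1-C/n$, rounding $G_\infty$ to the nearest integers gives exactly $x^*$.*

Consider images with a bounded range of gray levels. If $x^*$ has $s$ nonzero pixels, then $S=O(s)$ for every kernel width, so $s\,\mathrm{polylog}(n)$ measurements suffice. If $x^*$ is piecewise constant with $s\ge N$ edge pixels and $w\asymp N$, then again $S=O(s)$. An image made of a few regions with perimeter $O(N)$ is thus recovered exactly from $\sqrt n\,\mathrm{polylog}(n)$ measurements.

The first bound in (9) controls extended features. Simultaneously for all sets $E$ of pixels, the average error over $E$ is at most $CL^8\mathcal R\,(\mathrm{perimeter}(E)/|E|+1/w)$.

### 4.1 Beyond two layers

**Theorem 3.** *Fix $d\ge2$ and $\varepsilon>0$, and let $1\le w\le N/(8d)$. Theorem 2 and Corollary 1 hold for the deep generator (4), with constants depending on $d$ and $\varepsilon$, provided that the inner width $k'$, and then the scale $\omega$, are chosen sufficiently large.*

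For other architectures, including those with strided upsampling, Theorem 1 and Proposition 2 below give bounds in terms of $K$ and $\|x^*\|_\Phi$. We estimate these two quantities only for the generators of Section 2.

**Scope.** The exponents in Theorem 2 are large, and Theorem 3 gives no rate for $k'$ or $\omega$. The large scale $\omega$ keeps the channels nearly fixed. The reconstruction is nonlinear because gradient descent selects channels through the products $v_j\gamma_j$. Exactness relies on rounding, and we do not claim zero error for real-valued images. Fourier measurements are not covered.

## 5 Lower bounds

**Proposition 1.** *Let $S>0$, $m\le n/2$ and $\xi=0$.*

*(a) For every random $m\times n$ matrix $A$ and every estimator, some image with $\|x^*\|_w\le S$ incurs a pixel error of at least $S/(60m)$ with probability at least $1-2e^{-cm}$.*

*(b) For every $A$, every linear estimator $y\mapsto Ry$, and all but at most $18m$ pixels $t$, the image $x^*=(S/5)e_t$ incurs a pixel error of at least $S/(15\sqrt m)$. This image has $\|x^*\|_w\le S$.*

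*(c) For every $A$ and all but at most $18m$ pixels $t$, there is an $h$ with $Ah=0$, $\|h\|_w\le S$ and $h(t)\ge S/(15\sqrt m)$.*

By (a), the first term of $\mathcal R$ is optimal. For white noise, the second term is of the order of the least-squares error for one pixel when all other pixels are known.

In (c), the image $x^*+h$ fits the measurements, has variation at most $2S$, and contains a spurious feature of height about $S/\sqrt m$. An argument based on approximate minimization of the variation would thus need $m\gtrsim\min(S^2,n)$ for exact recovery. For $S\asymp N$ this allows no substantial compression.

## 6 Related literature

The closest work is [HS20a], together with the denoising analysis [HS20b]. Later analyses of the training dynamics also work near a linearization [TTD21; BFQ24; Lia+24]. The guarantees of [Hec19; JH19] concern under-parameterized decoders, and assume access to a global minimizer or to a projection onto the range of the network. Dai and Heckel [DH19] showed that channel normalization helps the optimization. We are not aware of an earlier pixelwise or exact recovery guarantee for gradient descent on an over-parameterized deep decoder.

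Explicit total variation minimization recovers gradient-sparse images exactly, without rounding [NW13; KW14]. The rate $\|x\|_1/m$ for individual coordinates is familiar from purpose-built sketches [CM05]. The barrier at $m^{-1/2}$ for uniform guarantees is also known [Alo03; NNW14], and Proposition 1 adapts standard arguments.

The sparsity bias of product parameterizations is studied in [VKR19; Woo+20] and surveyed in [CMR26]. The potential $Q$ is the hyperbolic entropy of [GHS20], where its strong convexity in $\ell_1$ is established. Our leave-one-out argument is in the spirit of [EK+13; JM18], and we handle noise through the quotient property [Woj10]. The Gaussian limit of wide un-trained generators appears in [Che+19].

The new ingredients are the channelwise bound (6) for arbitrary dictionaries, and the comparison between the norm of random normalized channels and the variation.

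## 7 Proof sketch

**Closeness to a convex problem.** For large $\omega$ and small $\eta$, the limit of gradient descent is close to the solution of (5) for the initial channels.

**Leaving one direction out.** Fix a pixel or a channel $\psi$, and let $\Delta$ be the error in that direction. We compare $\hat a$ with the solution $a^0$ obtained when $\langle\psi,x^*\rangle$ is revealed. This solution is independent of $A\psi$. Up to logarithms, independence and strong convexity give

$$\|\hat a-a^0\|_1^2\lesssim V|\Delta|\qquad\text{and}\qquad |\Delta|\lesssim\|\hat a-a^0\|_1/\sqrt m .$$

Together these imply $|\Delta|\lesssim V/m$.

**Normalization creates a multiscale dictionary.** With inverse polynomial probability, a random pre-activation is positive only near its maximum. The ReLU output is then a tiny bump, which normalization rescales to unit norm. Such bumps occur at every position and at every scale up to $w$. This yields $\|x\|_\Phi\lesssim\log^2n\,\|x\|_w$.

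## Appendix A. Proof of Theorem 1

The function $q$ is even and convex, and $q'\ge1$ on $[1/k,\infty)$. Hence

$$\|a\|_1-1\le Q(a)\le\|a\|_1\,\mathrm{arsinh}(2k\|a\|_1). \tag{10}$$

Moreover $q''(a)\ge(|a|+1/k)^{-1}$. By Cauchy–Schwarz, $h^T\nabla^2Q(a)h\ge\|h\|_1^2/(\|a\|_1+1)$. Taylor's formula gives

$$Q(a')-Q(a)-\langle\nabla Q(a),a'-a\rangle\ge\frac{\|a'-a\|_1^2}{2\,(1+\max(\|a\|_1,\|a'\|_1))}. \tag{11}$$

Fix a unit vector $\psi$, taken to be a nonzero channel in the Gaussian case and a pixel in the Rademacher case. Since $K\ge1$, we have $\|\psi\|_\Phi\le K$ in both cases. Put

$$g=A\psi,\qquad A_0=A(I-\psi\psi^T).$$

Then $g$ and $A_0$ are independent.

**Step I: Properties of the measurements.** Since $m\ge CL$, Bernstein's inequality and a union bound give

$$\|g\|_2^2\ge\tfrac12,\qquad \max_j\|A_0\phi_j\|_2\le2,$$

except with probability $e^{-4L}$.

The vectors that are supported on a fixed set of $D+1$ pixels and are orthogonal to $\psi$ contain a $D$-dimensional subspace. In the Rademacher case we take a coordinate subspace. On this subspace, $A_0$ is an $m\times D$ Gaussian or Rademacher matrix.

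By [Ver18, Thm. 4.6.1], its $m$-th singular value is at least $\sqrt{D/m}-C$ with probability at least $1-2e^{-m}$. Choosing $D$ as a large constant multiple of $m$, we obtain:

$$\text{for every }r\in\mathbb R^m\text{ there is }h\perp\psi\text{ with }A_0h=Ah=r\text{ and }\|h\|_\Phi\le K\|h\|_1\le CK\sqrt m\,\|r\|_2. \tag{12}$$

**Step II: The leave-one-out problem.** Let $a^0$ minimize $Q(a)$ subject to

$$A_0(\Phi a-x^*)=\xi,\qquad\langle\psi,\Phi a-x^*\rangle=0.$$

By (12) with $r=\xi$, this problem has a feasible point of $\ell_1$ norm at most $CV$. Every feasible point is also feasible for (5). Thus (10) gives

$$Q(\hat a)\le Q(a^0)\le CLV,\qquad\max(\|\hat a\|_1,\|a^0\|_1)\le CLV. \tag{13}$$

The constraints have full rank. So there are unique multipliers $(\lambda,\nu)$, determined by $A_0$, such that

$$\nabla Q(a^0)=\Phi^Tz,\qquad z=A_0^T\lambda+\nu\psi .$$

By (13), $\|\nabla Q(a^0)\|_\infty\le CL$. It follows that $|\langle z,x\rangle|\le CL\|x\|_\Phi$ for all $x$.

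Taking $x=\psi$ gives $|\nu|\le CKL$. Taking for $x$ the vector $h$ of (12) with $r=\lambda$ gives $\|\lambda\|_2\le CKL\sqrt m$.

**Step III: Using independence.** Condition on $A_0$. The sub-Gaussian tail bound for $g$ shows that, except with probability $e^{-4L}$,

$$|\langle g,\lambda\rangle|\le CKL^{3/2},\qquad\max_j|\langle g,A_0\phi_j\rangle|\le C\sqrt{L/m}. \tag{14}$$

Let $\Delta=\langle\psi,\hat x-x^*\rangle$ and $h=\Phi(\hat a-a^0)$. Then $\langle\psi,h\rangle=\Delta$ and $Ah=0$, so $A_0h=-\Delta g$. Consequently

$$\tfrac12|\Delta|\le|\langle g,A_0h\rangle|\le C\sqrt{L/m}\;\|\hat a-a^0\|_1 .$$

On the other hand, (11), (13) and (14) give

$$\frac{\|\hat a-a^0\|_1^2}{CLV}\le-\langle z,h\rangle=\Delta\,(\langle\lambda,g\rangle-\nu)\le CKL^{3/2}|\Delta| .$$

Combining the two inequalities yields $|\Delta|\le CKL^{7/2}V/m$.

**Step IV: Concluding the proof.** Take a union bound over the at most $e^L$ choices of $\psi$. In the Rademacher case this proves the claim, because $\|e_t\|_\Phi\ge1$.

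In the Gaussian case we have bounded the correlation of the error with every channel, and (6) follows by linearity. Finally, apply (6) to $\psi=\hat x-x^*$. By (13) this vector has $\|\psi\|_\Phi\le CLV$, which gives (7). ∎

## Appendix B. The dynamics of gradient descent

**Proposition 2.** *Let $G=\sum_jv_j\gamma_j\phi_j(W)$, initialized at $W_0$, $v_j=\pm1/\sqrt k$ and $\gamma=0$. Suppose that on the unit ball around $W_0$, each $\phi_j$ is continuously differentiable, has norm at most one, and has derivative of operator norm at most $\delta$. Let $\Phi=\Phi(W_0)$, and let $P\ge2$ be an upper bound on $k$, $\|A\|$, $\|y\|_2$ and $1/\sigma_m(A\Phi)$.*

*If $\eta+\delta\le P^{-C}$, then gradient descent converges at a geometric rate to zero loss, and*

$$\|G_\infty-\Phi\hat a\|_2\le P^{C}\sqrt{\eta+\delta}.$$

**Proof.** Here $O(\cdot)$ hides fixed powers of $P$. Write $\epsilon=\eta+\delta$ and $M=A\Phi$. At iteration $\tau$, put

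$$r_\tau=y-AG_\tau,\qquad g_\tau=\Phi(W_\tau)^TA^Tr_\tau,\qquad J_\tau=M\,[\mathrm{diag}(\gamma_\tau),\mathrm{diag}(v_\tau)].$$

The update multiplies $v_j\pm\gamma_j$ by $1\pm\eta g_{\tau,j}$.

**Step I: Convergence.** We show by induction that all iterates obey

$$\|r\|_2\le P,\qquad\|W-W_0\|_2\le\tfrac12,\qquad\|(v,\gamma)\|_2\le P^6,\qquad v_j^2-\gamma_j^2\ge\tfrac1{2k}. \tag{15}$$

Assume this up to time $\tau$. Then $\sigma_m(J_\tau)\ge P^{-2}$, $\eta\|J_\tau\|^2\le1$, and $g_\tau=M^Tr_\tau+O(\delta\|r_\tau\|_2)$. The step in $W$ is $O(\eta\delta\|r_\tau\|_2)$, so the next iterate stays in the unit ball. Expanding the update of $G$ gives

$$r_{\tau+1}=(I-\eta J_\tau J_\tau^T)r_\tau+O(\eta\epsilon\|r_\tau\|_2).$$

We have $\|(I-\eta JJ^T)r\|_2^2\le\|r\|_2^2-\eta\|J^Tr\|_2^2$ and $\|J^Tr\|_2\ge P^{-2}\|r\|_2$. Since $\epsilon\le P^{-C}$, it follows that

$$\|r_{\tau+1}\|_2\le\|r_\tau\|_2-\frac{\eta}{4P^2}\|J_\tau^Tr_\tau\|_2\le\Big(1-\frac{\eta}{4P^4}\Big)\|r_\tau\|_2 .$$

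Summing over the iterations so far gives $\eta\sum\|J^Tr\|_2\le4P^3$ and $\eta\sum\|r\|_2\le4P^5$.

Hence $W$ has moved by $O(\delta)$, and $(v,\gamma)$ by at most $4P^3+O(\delta)$. Also

$$v_j^2-\gamma_j^2=\frac1k\prod(1-\eta^2g_j^2)\ge\frac{1-O(\eta)}k .$$

This proves (15) at time $\tau+1$. The steps are summable, so the parameters converge.

**Step II: The limit.** Put $\lambda=2\eta\sum_\tau r_\tau$, so that $\lambda=O(1)$. Taking logarithms in the multiplicative updates shows that the limit obeys

$$(v_j\pm\gamma_j)^2=k^{-1}\exp\big(\pm(M^T\lambda)_j+O(\epsilon)\big).$$

The left side is $O(1)$. Therefore $v_j\gamma_j=\tilde a_j+O(\epsilon)$, where $\tilde a=\sinh(M^T\lambda)/(2k)$. In particular,

$$G_\infty=\Phi\tilde a+O(\epsilon),\qquad M\tilde a=y+O(\epsilon),\qquad\nabla Q(\tilde a)=M^T\lambda .$$

The point $\tilde a+M^\dagger(y-M\tilde a)$ is feasible for (5), so $Q(\hat a)\le Q(\tilde a)+O(\epsilon)$. By (10), $\hat a=O(1)$. The left side of (11), with $a=\tilde a$ and $a'=\hat a$, is thus $O(\epsilon)$. We conclude that $\|\hat a-\tilde a\|_1=O(\sqrt\epsilon)$. ∎

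## Appendix C. The norm defined by random channels

Write $\ell=\log n$. We may assume that $n$ is large, since $CL\le m\le n/C$. Define the nondecreasing profile

$$\Gamma(r)=\min(1,r/w)^{3/2}+\sqrt\ell\,\min(1,r/w)^2 .$$

For a centered Gaussian field $F$, the Cameron–Martin norm $\|g\|_{\mathcal H}$ is the least $\kappa$ such that $\langle z,g\rangle^2\le\kappa^2\,\mathrm{Var}\langle z,F\rangle$ for all $z$. We use two facts about symmetric convex sets $E,E'$. The first is the Gaussian correlation inequality [Roy14]. The second follows from the Cameron–Martin formula and symmetry.

$$\mathbb P(F\in E\cap E')\ge\mathbb P(F\in E)\,\mathbb P(F\in E'),\qquad\mathbb P(F-g\in E)\ge e^{-\|g\|_{\mathcal H}^2/2}\,\mathbb P(F\in E). \tag{16}$$

Let $F=f+b\mathbf 1$, where $f$ is a stationary centered Gaussian field and $b\sim\mathcal N(0,1)$ is independent of $f$. Then $\|\mathbf 1\|_{\mathcal H}\le1$. We call $F$ *admissible* if the following two conditions hold.

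**(A1)** $\mathrm{Var}f(t)\le C$, $\ \mathrm{Var}\,\partial_if(t)\le C/w^2$, and $\mathrm{Var}(\partial_if(t)-\partial_if(t'))\le C|t-t'|/w^3$.

**(A2)** There is a function $D$ with $D(t)\asymp\Gamma(|t|)$ and $\|D\|_{\mathcal H}^2\le C\ell$.

In this appendix, constants may depend on those in (A1) and (A2).

**Proposition 3.** *Let $F_1,\dots,F_{k-1}$ be iid copies of an admissible field, with $k\ge n^C$. Put $\phi_j=\mathrm{cn}_0((F_j)_+)$ and $\phi_k=\mathbf 1/\sqrt n$. With probability at least $1-1/n$,*

$$K\le2\qquad\text{and}\qquad\|x\|_\Phi\le C\ell^2\|x\|_w\ \text{ for all }x. \tag{17}$$

The proof uses two lemmas.

**Lemma 1 (Bumps at every scale).** *Let $F$ be admissible and let $1\le h\le w$ be an integer. With probability at least $n^{-C}$, the image $F_+$ is nonzero, is supported in $\{|t|<h\}$, and obeys $\|F_+\|_1\ge ch\|F_+\|_2$.*

**Proof.** By (A1), the box $\{|t|\le r\}$ has diameter at most $C\sqrt r\,w^{-3/2}$ in the canonical metric of $\partial_if$. For $\epsilon\le1$ it is covered by $C\epsilon^{-4}$ balls of radius $\epsilon\sqrt r\,w^{-3/2}$. Dudley's entropy bound [Ver18, Thm. 8.1.3] and Markov's inequality show that

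$$\max_{i}\max_{|t|\le r}|\partial_iF(t)-\partial_iF(0)|\le C\sqrt r\,w^{-3/2}$$

with probability at least $1/2$. Let $E$ be the intersection of these events over all powers of two $r<2w$, together with the events

$$|\partial_iF(0)|\le w^{-3/2}\ \ (i=1,2),\qquad|F(0)|\le\tfrac12w^{-3/2},\qquad\max_t|F(t)-F(0)|\le C\sqrt\ell .$$

These have probabilities at least $cw^{-1/2}$ (for each $i$), $cw^{-3/2}$ and $1/2$. All the events are symmetric and convex, so (16) gives $\mathbb P(F\in E)\ge cw^{-7/2}$.

On $E$ we have $|F(t)-F(0)|\le C_1\Gamma(|t|)$ for all $t$. For $|t|\le w$ this follows by summing differences along a lattice path. For $|t|>w$ it follows from the last event.

Choose a constant $M$ such that $MD(t)\ge(C_1+2)\Gamma(|t|)$, and put $g=\Gamma(h)\mathbf 1-MD$. Then $\|g\|_{\mathcal H}^2\le C\ell$. By (16), $F-g\in E$ with probability at least $n^{-C}$. Since $\Gamma(h)\ge w^{-3/2}$, on this event

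$$\tfrac12\Gamma(h)-C\,\Gamma(|t|)\le F(t)\le\tfrac32\Gamma(h)-2\,\Gamma(|t|).$$

The upper bound gives the support property and $\|F_+\|_2\le3h\Gamma(h)$. Next, $\Gamma(\epsilon h)\le\epsilon^{3/2}\Gamma(h)$ for $\epsilon\le1$. So the lower bound gives $F\ge\Gamma(h)/4$ on $\{|t|\le ch\}$, and hence $\|F_+\|_1\ge ch^2\Gamma(h)$. ∎

Let $\|\cdot\|_*$ denote the dual norm of $\|\cdot\|_w$.

**Lemma 2 (Bumps control the dual norm).** *For each power of two $h\le w$, let $p_h$ be a probability vector supported in $\{|t|<h\}$. If $h\,|\langle z,T_sp_h\rangle|\le\theta$ for all $h$ and $s$, then $\|z\|_*\le144\,\ell^2\theta$.*

**Proof.** Choose $x$ with $\|x\|_w=1$ and $\langle z,x\rangle=\|z\|_*$. Let $\beta_r$ be the uniform distribution on $\{0,\dots,r-1\}^2$, and let $R$ be the largest power of two not exceeding $w$. Decompose $x=\sum_rx_r$ over $r=1,2,4,\dots,R$, where

$$x_r=(\beta_r-\beta_{2r})*x\quad(r<R),\qquad x_R=\beta_R*x .$$

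There are at most $\ell$ terms.

From $\|x-T_sx\|_1\le|s|$ and $\|x\|_1\le w$, we get $\|x_r\|_1\le3r$. From $\|\beta_r-T_s\beta_r\|_1\le4|s|/r$ and the translation invariance of $\|\cdot\|_w$, we get $\|x_r-T_sx_r\|_w\le6|s|/r$.

For each $r$, let $h$ be the largest power of two not exceeding $\max(1,r/(12\ell))$. Then $h\ge r/(24\ell)$, and

$$\|x_r-p_h*x_r\|_w\le\frac{6(h-1)}r\le\frac1{2\ell},\qquad|\langle z,p_h*x_r\rangle|\le\frac{\theta\|x_r\|_1}h\le72\,\ell\theta .$$

Summing over $r$ gives $\|z\|_*\le72\ell^2\theta+\frac12\|z\|_*$. ∎

**Proof of Proposition 3.** By Lemma 1 with $h=1$ and stationarity, every $\mathrm{cn}_0(e_t)$ occurs among the channels, except with probability $n\exp(-(k-1)n^{-C})$. On this event $K\le2$, because

$$e_t=\sqrt{1-1/n}\;\mathrm{cn}_0(e_t)+n^{-1/2}\phi_k .$$

Next fix $z\ne0$, and put $\theta=\|z\|_*/(C_2\ell^2)$ for a large constant $C_2$. Suppose that $|\langle z,\phi_k\rangle|<\theta$. We claim that, for some scale $h$, every bump as in Lemma 1 has a translate with $|\langle z,T_s\mathrm{cn}_0(F_+)\rangle|\ge\theta$.

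If not, choose at each scale a bump without such a translate, and set $p_h=F_+/\|F_+\|_1$. Splitting $F_+$ into its mean and its centered part gives $|\langle z,T_sF_+\rangle|\le2\theta\|F_+\|_2$. Thus $h|\langle z,T_sp_h\rangle|\le C\theta$ for all $h$ and $s$. For large $C_2$ this contradicts Lemma 2, which proves the claim.

There are $n$ translates. By the claim and stationarity, each random channel satisfies $|\langle z,\phi_j\rangle|\ge\theta$ with probability at least $n^{-C-1}$. For every fixed $z$, we therefore have

$$\|\Phi^Tz\|_\infty\ge\frac{\|z\|_*}{C_2\ell^2}, \tag{18}$$

except with probability $\exp(-(k-1)n^{-C-1})$.

Take a union bound over an $n^{-2}$-net of the unit sphere with at most $(3n^2)^n$ points. The left side of (18) is $1$-Lipschitz in $z$, and

$$\frac{\|z\|_2}{5\sqrt n}\le\|z\|_*\le\sqrt n\,\|z\|_2 .$$

Hence (18) extends to all $z$, with $2C_2$ in place of $C_2$. Since $\|\Phi^Tz\|_\infty$ is the dual norm of $\|\cdot\|_\Phi$, this proves (17). ∎

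## Appendix D. Proofs for convolutional generators

### D.1 Proof of Theorem 2

By scale invariance, the initial channels are those of Proposition 3 with $f=U\mathbf c$ and $\mathbf c$ standard Gaussian.

**Verifying (A1).** Let $u'$ be the forward difference of $u$. For every shift $r\ge0$,

$$\|u\|_2^2\le w,\qquad\|u'\|_2^2=\frac2w,\qquad\|u-T_ru\|_2^2\le2r,\qquad\|u'-T_ru'\|_2^2\le\frac{8r}{w^2}.$$

The rows of $U$ are translates of $u\otimes u/w$, and those of $\partial_1U$ are translates of $u'\otimes u/w$. The second coordinate is symmetric. This gives (A1).

**Verifying (A2).** For $\alpha\in\{3/2,2\}$, put

$$\zeta_\alpha(s)=(1+|s|)^{\alpha-2}\,1_{\{|s|<w/2\}},\qquad H_\alpha=u*\zeta_\alpha,\qquad R_\alpha=H_\alpha/H_\alpha(0).$$

Then $H_\alpha$ is even, $H_\alpha(0)\asymp w^{\alpha-1}$, and

$$H_\alpha(r)-H_\alpha(r+1)=\frac1w\sum_{i=0}^{w-1}\big(\zeta_\alpha(r-i)-\zeta_\alpha(r+1+i)\big).$$

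This difference is nonnegative for $0\le r<N/2$. For $0\le r<w/2$ it equals $w^{-1}\sum_{|s|\le r}\zeta_\alpha(s)\asymp(1+r)^{\alpha-1}/w$. Consequently $0\le R_\alpha\le1$ and $1-R_\alpha(r)\asymp\min(1,|r|/w)^\alpha$.

For $a,a'\in[0,1]$ we have $1-aa'\asymp(1-a)+(1-a')$. So the function

$$D=(\mathbf 1-R_{3/2}\otimes R_2)+(\mathbf 1-R_2\otimes R_{3/2})+\sqrt\ell\,(\mathbf 1-R_2\otimes R_2)$$

obeys $D(t)\asymp\Gamma(|t|)$.

The product $R_\alpha\otimes R_{\alpha'}$ is the image under $U$ of $w\,\zeta_\alpha\otimes\zeta_{\alpha'}/(H_\alpha(0)H_{\alpha'}(0))$. Since $\|\zeta_2\|_2^2\le w$ and $\|\zeta_{3/2}\|_2^2\le C\ell$, we get $\|R_2\otimes R_2\|_{\mathcal H}^2\le C$ and $\|R_{3/2}\otimes R_2\|_{\mathcal H}^2\le C\ell$. This gives (A2).

**Applying Theorem 1.** By Proposition 3, $K\le2$ and $V\le CL^2m\mathcal R$. In particular $\log(nkV)\le CL$. Theorem 1 yields

$$|\langle\psi,\hat x-x^*\rangle|\le CL^{11/2}\mathcal R\,\|\psi\|_\Phi$$

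for all pixels $\psi$. In the Gaussian case this holds for all $\psi$, and also $\|\hat x-x^*\|_2\le CL^{17/4}\sqrt m\,\mathcal R$. Together with (17), these bounds give (8) and (9) for $\hat x$.

**Applying Proposition 2.** Markov's inequality for the squared Frobenius norm gives $\|A\|\le n$ with probability at least $1-1/n$. By (12), $1/\sigma_m(A\Phi)\le C\sqrt m$. We can thus take $P=T^C$.

Put $\mu=\omega/(n^2k)\ge6$. Bounding Gaussian densities shows that, with probability at least $1-C/n$, all initial pre-activations $F_j=U\mathbf c_j+b_j\mathbf 1$ obey

$$\min_t|F_j(t)|\ge\mu,\qquad|F_j(0,0)-F_j(2w,0)|\ge\mu .$$

The second bound uses that the two corresponding rows of $U$ have disjoint supports.

On the unit ball around $W_0$, each pre-activation entry changes by at most $\sqrt2$, so no sign changes. Throughout the ball, each ReLU output is therefore either identically zero or has a centered part of norm at least $\mu/4$. Hence the channels are smooth there, and we can take $\delta=C\sqrt n/\mu$.

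For $\omega\ge T^C$ and $\eta\le T^{-C}$, Proposition 2 gives convergence and $\|G_\infty-\hat x\|_2\le1/m\le\mathcal R$. Since $\|\psi\|_2\le\|\psi\|_\Phi$, the bounds (8) and (9) carry over to $G_\infty$. ∎

### D.2 Proof of Theorem 3

Constants now depend on $d$ and $\varepsilon$. To study the initial channels we may set $\omega=1$.

Define stationary Gaussian fields recursively, starting from $f^1=U\mathbf c$. Given $f^i$, put

$$F^i=f^i+b\mathbf 1,\qquad s_i=\sqrt{\mathrm{var}(F^i_+)+\varepsilon},\qquad Z^i=\big(F^i_+-\overline{F^i_+}\,\mathbf 1\big)/s_i ,$$

and let $f^{i+1}$ have covariance $U_{i+1}\,\mathbb E[Z^i(Z^i)^T]\,U_{i+1}^T$.

Conditionally on the preceding layer, the columns of $\mathbf F_{i+1}$ are iid Gaussian. The map $\mathrm{cn}\circ\mathrm{ReLU}$ is bounded and continuous. By induction and the law of large numbers, the $k-1$ columns of $\mathbf F_d$ converge in distribution to iid copies of $F^d$ as $k'\to\infty$. We show that $F^d$ is admissible.

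**Verifying (A1).** Suppose that $f=f^i$ obeys (A1). We omit the superscript and write $\partial$ for either forward difference. By stationarity $\mathbb EZ(t)^2\le1$, and $|\partial Z|\le|\partial f|/\sqrt\varepsilon$.

For $t\neq t'$, let $B$ be the event that $F$ takes both signs on the pixels entering $\partial F(t)$ and $\partial F(t')$. Then

$$\sqrt\varepsilon\,|\partial Z(t)-\partial Z(t')|\le|\partial f(t)-\partial f(t')|+|\partial f(t')|\,1_B .$$

The bias has density at most one. So $\mathbb P(B\mid f)$ is at most the oscillation of $f$ over these pixels, whose $L^2$ norm is at most $C|t-t'|/w$. By Cauchy–Schwarz,

$$\mathbb E[(\partial f(t'))^21_B]\le C|t-t'|/w^3 .$$

Thus the second moments of $Z$ obey the bounds in (A1). Convolution with a probability vector preserves these bounds, so $f^{i+1}$ obeys (A1).

**A lower bound on increments.** Let $z$ have mean zero. Since $F_+=(F+|F|)/2$ and $F$ is symmetric in distribution,

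$$\tfrac12\mathrm{Var}\langle z,f^i\rangle=\mathbb E\big[\langle z,f^i\rangle\,s_i\,\langle z,Z^i\rangle\big].$$

Also $s_i^2\le\varepsilon+\|f^i\|_2^2/n$, which gives $\mathbb E[\langle z,f^i\rangle^2s_i^2]\le C\,\mathrm{Var}\langle z,f^i\rangle$. By Cauchy–Schwarz, $\mathbb E\langle z,Z^i\rangle^2\ge c\,\mathrm{Var}\langle z,f^i\rangle$. Iterating over the layers yields

$$\mathrm{Var}\big(f^{d-1}(t)-f^{d-1}(0)\big)\ge c\,\|\kappa-T_t\kappa\|_2^2,$$

where $\kappa$ is the kernel of $U_{d-1}\cdots U_2U$.

This kernel has sum $w$ and is supported in $\{|t|<dw\}$, so $\|\kappa\|_2\ge1/(2d)$. For $t\ne0$, put $R=\lceil2dw/|t|\rceil$. Since $8dw\le N$, the supports of $\kappa$ and $T_{Rt}\kappa$ are disjoint. Hence

$$\|\kappa-T_t\kappa\|_2\ge\frac{\|\kappa-T_{Rt}\kappa\|_2}{R}\ge c\min(1,|t|/w). \tag{19}$$

**Verifying (A2).** Let $\varsigma^2\asymp1$ be the variance of $F^{d-1}(0)$, and put $X=F^{d-1}(0)/\varsigma$. For a given $t$, write

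$$F^{d-1}(t)/\varsigma=\rho X+\sigma Y,\qquad\sigma=\sqrt{1-\rho^2},$$

with $Y$ standard Gaussian and independent of $X$. By (A1) and (19), $1-\rho\asymp\min(1,|t|/w)^2$. The bias ensures $1+\rho\ge c$, so $\sigma\asymp\min(1,|t|/w)$.

Define

$$\chi(x)=\max(|x|,1/w)^{-1/2},\qquad\vartheta=\big(\chi(X)-\sqrt\ell\,X\big)\frac{s_{d-1}}\varsigma,\qquad g=\mathbb E[\vartheta Z^{d-1}],\qquad D=g-g(0)\mathbf 1 .$$

The factor $s_{d-1}$ cancels the normalization in $Z^{d-1}$. Separating even and odd terms gives

$$2D(t)=\mathbb E\big[\chi(X)(|\rho X+\sigma Y|-|\rho X|)\big]-(1-|\rho|)\,\mathbb E[\chi(X)|X|]+\sqrt\ell\,(1-\rho).$$

The first term equals $2\sigma\,\mathbb E[\chi(X)(Y-|\rho X|/\sigma)_+]$. We claim that it is $\asymp\sigma^{3/2}$ for $t\ne0$.

For the lower bound, restrict to $|X|\le\sigma$ and use $\sigma\ge c/w$. For the upper bound, if $|\rho|\ge1/2$ the term is at most

$$C\sigma\int|x|^{-1/2}e^{-x^2/(8\sigma^2)}\,dx\le C\sigma^{3/2}.$$

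If $|\rho|<1/2$, then $\sigma\asymp1$ and the term is bounded by a constant. This proves the claim.

The second term has absolute value at most $1-\rho$, so it is dominated by the third. Thus $D(t)\asymp\Gamma(|t|)$.

Since $U_d=I$, Cauchy–Schwarz gives $\|g\|_{\mathcal H}^2\le\mathbb E\vartheta^2$. We have $\mathbb E[s_{d-1}^2\mid X]\le C(1+X^2)$, so $\mathbb E\vartheta^2\le C\ell$. Finally $g$ has mean zero, so $|g(0)|=|\bar D|\le C\sqrt\ell$. This proves (A2).

**Concluding the proof.** Proposition 3 applies to the limiting fields. Almost surely these are nonconstant and have no zero entries, and at such points $\Phi$ is continuous. Whenever (17) holds there, it holds with doubled constants on an open neighborhood. By the portmanteau theorem, for sufficiently large $k'$ and with probability at least $1-2/n$, the actual columns of $\mathbf F_d$ are nonconstant and (17) holds with doubled constants.

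Because of the biases, almost surely no pre-activation in any layer vanishes. The channels are therefore smooth functions of $W/\omega$ near the initialization. For sufficiently large $\omega$, the hypothesis of Proposition 2 then holds with any prescribed $\delta>0$, outside a further event of probability $1/n$. We apply Theorem 1 and Proposition 2 as in Section D.1. ∎

## Appendix E. Proof of Proposition 1

Throughout we use $\|x\|_w\le5\|x\|_1$.

**Part (a).** Let $x^*$ have iid $\mathcal N(0,\kappa^2)$ entries on $2m$ fixed pixels and vanish elsewhere, where $\kappa=S/(20m)$. Then $\|x^*\|_w\le S$ except with probability $e^{-cm}$.

Given $A$ and $Ax^*$, the image still has an isotropic Gaussian component of dimension at least $m$. Among balls of a given radius, the centered one has the largest Gaussian measure. So the error of any estimator on these $2m$ pixels has Euclidean norm at least $\kappa\sqrt m/2$, except with probability $\mathbb P(\chi_m^2\le m/4)\le e^{-cm}$.

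Some pixel then has error at least $\kappa/\sqrt8\ge S/(60m)$. Averaging over $x^*$ proves the claim.

**A rank bound.** Let $X\in\mathbb R^{n\times n}$ have rank at most $m$. Suppose that $n'$ of its columns obey $\|Xe_t-e_t\|_\infty\le1/\sqrt{8m}$, and let $X'$ be the corresponding principal submatrix. Then

$$\frac{n'^2}4\le(\mathrm{tr}\,X')^2\le m\|X'\|_F^2\le m\Big(\frac{9n'}4+\frac{n'^2}{8m}\Big).$$

Hence $n'\le18m$.

**Parts (b) and (c).** For (b), apply the rank bound to $X=RA$. For (c), linear programming duality gives

$$\max\{h(t):Ah=0,\ \|h\|_1\le1\}=\min_\mu\|e_t-A^T\mu\|_\infty .$$

Let $\mu_t$ be a minimizer, and apply the rank bound to the matrix with columns $A^T\mu_t$. In both parts, scaling by $S/5$ completes the proof. ∎
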